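\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm i}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}
\newcommand{\pf}[1][Proof]{\par\smallskip\noindent\emph{#1:}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Integral control on compact Lie groups:\\ bias rejection in networks of steered vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An underactuated vehicle cannot cancel a velocity bias outside its actuated directions, but it may still be able to move rigidly with a reference. We show that plain integral control finds such motions on compact connected Lie groups, when the actuation is of steering type. This class contains steering on every compact symmetric space, every system that lacks one actuator, and every system on $SO(3)$ with at least one input. The vehicles measure relative velocities along any connected undirected graph containing a constant-velocity reference. For all positive gains and almost all constant biases, of any size, the velocities converge and the only stable limits are global minimizers of the velocity mismatch. These are rigid formations whenever one exists. They attract almost every solution for a single vehicle, and for every network on $SO(3)$. For the remaining networks they attract every solution with probability one, once an arbitrarily small, integrable random dither is added. An example shows that the assumption on the actuation cannot be dropped.
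\end{abstract}

\section{Introduction}

Integral control removes the effect of a constant bias without identifying it. On Lie groups this is well understood for fully actuated systems \cite{MB,ZSL}, where the integrator settles at the opposite of the bias. With fewer inputs than dimensions, no input value cancels the bias. A vehicle can keep pace with a reference only by moving to a relative position where its erroneous velocity is the right one. That position depends on the unknown bias, and it need not exist.

Zhang, Ling and Sarlette \cite{ZLS} studied this problem of \emph{motion tracking} for one steered vehicle in the plane. They proved local stability of an adapted integral controller, and left open the general treatment of bias rejection for underactuated systems on Lie groups. Their sequel \cite{ZLS2} obtains global convergence for the planar vehicle by averaging. Coordination of several underactuated vehicles has been studied in the plane, in space and on the sphere \cite{JK,SLS,Paley}, and on general Lie groups in \cite{SBS}. Those designs assume a known drift. The general one also uses communicated auxiliary variables and a sign condition on the actuation.

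The present paper answers the question of \cite{ZLS} for compact connected groups and actuation of steering type (Definition 1), for one vehicle and for networks. It starts from an observation on \cite{ZLS}: the adapted integrator of that paper obeys $\dot\omega_I=\omega-\omega_0$, so it integrates \emph{the actuated part of the relative velocity}. This quantity makes sense on any Lie group, and in our setting no other feedback term is needed. For almost all biases, all connected undirected graphs and all positive gains, we obtain two results.\newline
$\bullet$ First, the closed loop has no spurious stable motion. If the biases can be rejected by any inputs at all, then the only stable limits are rigid formations. Otherwise they realize the smallest possible mismatch, which is the value of a convex program.\newline
$\bullet$ Second, the optimal motions are reached from almost every initial condition, for one vehicle on any such group and for any network on $SO(3)$. With an arbitrarily small random dither that dies out, they are reached almost surely from every initial condition, for any network on any such group.

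The main step is to show that every critical point of the mismatch with positive semidefinite Hessian is a global minimizer. It builds on two existing ideas. One is to sum the second variation over a well chosen family of vector fields, as in \cite{LS} and in the study of consensus on spheres \cite{MTG}. The other comes from moment polytopes \cite{Kirwan,OS}, where an infinitesimal surjectivity condition yields a global linear inequality \cite{Ressayre,Paradan}.

Section \ref{sec:main} gives the controller, the main theorem and examples. Section \ref{sec:crit} proves convergence to the critical set, Section \ref{sec:land} excludes spurious minima, and Section \ref{sec:saddle} shows how saddles are avoided.

\section{Motion tracking under unknown bias}\label{sec:main}

Let $G$ be a compact connected Lie group, written as a matrix group, and fix an $\Ad$-invariant inner product on its Lie algebra $\g$. Consider $n$ vehicles
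\begin{equation}\label{eq:model}
\tfrac{d}{dt}g_i=g_i\xi_i\;,\qquad \xi_i=b_i+u_i\;,\qquad u_i\in U_i\;,\qquad i=1,\dots,n .
\end{equation}
The subspace $U_i\subset\g$ contains the actuated directions. The constant $b_i\in\g$ is unknown; it includes any nominal drift, and we call it the bias. Let $\Pi_i$ be the orthogonal projection on $U_i$, let $N_i=U_i^\perp$, and let $a_i=b_i-\Pi_ib_i$. The state is $p=(g_i,\xi_i)_i\in\prod_i G\times(a_i+U_i)$.

The velocity of vehicle $i$ in the inertial frame is $x_i=\Ad_{g_i}\xi_i$. The reference is $g_0(t)=\exp(tx_0)g_0(0)$, with $x_0\in\g$ constant. The relative position $h_{ji}=g_j^{-1}g_i$ satisfies
$$h_{ji}^{-1}\dot h_{ji}=\Ad_{g_i}^{-1}(x_i-x_j).$$
Motion tracking, which means that all relative positions are constant, thus amounts to $x_i=x_0$ for all $i$. With $O=\Ad_Gx_0$, it is possible if and only if
\begin{equation}\label{eq:feas}
a_i\in(I-\Pi_i)\,O\qquad\text{for all } i .
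\end{equation}

\subsection{Integral action design and main result}

Take weights $w_{ij}=w_{ji}\ge0$ whose positive entries define a connected graph on $\{0,\dots,n\}$. It is enough that one vehicle sees the reference. The controller is
\begin{equation}\label{eq:ctrl}
\tfrac{d}{dt}u_i=-k_i\,\Pi_i\epsilon_i\;,\qquad \epsilon_i=\sum_{j=0}^n w_{ij}\,h_{ji}^{-1}\dot h_{ji}\;,\qquad k_i>0 .
\end{equation}
It uses only relative velocities, measured in body frame. It is also the projection on $U_i$ of the consensus law given for fully actuated agents in \cite[Section 3.3]{SBS}. Since $\dot x_i=\Ad_{g_i}\dot u_i$, the mismatch
\begin{equation}\label{eq:V}
V=\tfrac12\sum_{0\le i<j\le n}w_{ij}|x_i-x_j|^2\qquad\text{satisfies}\qquad \tfrac{d}{dt}V=-\sum_{i=1}^nk_i|\Pi_i\epsilon_i|^2 .
\end{equation}
The sublevel sets of $V$ are compact, so solutions exist for all $t\ge0$. Let $\mathcal M$ be the set of global minimizers of $V$. Under \eqref{eq:feas}, it is exactly the set of motion tracking states. If \eqref{eq:feas} fails, then $V\ge\min V>0$ whatever the inputs.

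\head{Definition 1} \emph{A subspace $U\subset\g$, with $N=U^\perp$, is of \emph{steering type} if}
$$[N,N]\subset U\qquad\text{\emph{and}}\qquad[N,[N,N]]\subset N .$$
\emph{A bias with $N$-component $a$ is \emph{generic} if $\mathfrak a=\{z\in N:[z,a]=0\}$ is abelian.}\medskip

Write $\mathfrak k=[N,N]$. The Jacobi identity shows that $\h=\mathfrak k\oplus N$ is a subalgebra, with an automorphism $\theta$ equal to $I$ on $\mathfrak k$ and to $-I$ on $N$. Moreover $U=\mathfrak k\oplus\h^\perp$ and $[\h,\h^\perp]\subset\h^\perp$. Generic biases correspond to the regular elements of the symmetric pair $(\h,\mathfrak k)$, so they form an open set of full measure \cite{Knapp}. If $N$ is abelian, for instance if only one actuator is missing, then $U$ is of steering type and every bias is generic.

One part of the theorem uses a dither. Let $D_1,D_2,\dots$ be independent random elements of $C([0,1],\prod_iU_i)$ with a common symmetric law, whose support is the closed unit ball. For some $\eta>0$, add to $(\dot u_i)_i$ the signal
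\begin{equation}\label{eq:dither}
d(t)=\eta\,m^{-2}D_m(t-t_m)\quad\text{on }[t_m,t_m+1],\quad t_m=m^6,\qquad d(t)=0\ \text{ otherwise.}
\end{equation}
Finally, recall that $\xi\in\g$ is called regular if $\ker\ad_\xi$ is abelian, and singular otherwise.

\head{Theorem 1} \emph{Consider \eqref{eq:model}, \eqref{eq:ctrl} on a compact connected Lie group, with any connected undirected graph and any gains $k_i>0$. Let every $U_i$ be of steering type and every $b_i$ be generic.}
\begin{itemize}\itshape
\item[(a)] Along every solution the $\xi_i$ and $x_i$ converge, and the $\omega$-limit set consists of critical points of $V$.
\item[(b)] The set $\mathcal M$ is asymptotically stable. Every $\omega$-limit set not contained in $\mathcal M$ is unstable.
\item[(c)] Almost every solution converges to $\mathcal M$ if $n=1$, or if $G=SO(3)$ and $a_i\ne0$ whenever $N_i\neq0$. In general, outside a null set of initial conditions, convergence to $\mathcal M$ can fail only if some vehicle with $N_i\ne0$ has a singular limit velocity $\xi_i(\infty)$ and, in addition, $\sum_j\int_0^\infty|\xi_j(t)-\xi_j(\infty)|\,dt=\infty$.
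\item[(d)] With the dither \eqref{eq:dither}, for any $\eta>0$ and any initial condition, the solution converges to $\mathcal M$ with probability one.
\item[(e)] Suppose that \eqref{eq:feas} holds and that each $a_i$ is a regular value of $I-\Pi_i:O\to N_i$, as almost every $a_i$ is. Along every solution without dither that converges to $\mathcal M$, the mismatch $V$ decays exponentially and all relative positions converge.
\end{itemize}

\noindent\emph{Nota Bene:} For one vehicle whose bias is entirely unactuated, as in \cite{ZLS}, no velocity measurement is needed. Indeed \eqref{eq:ctrl} then reads $\dot u_1=k_1w_{01}(\Pi_1\Ad_{g_1}^{-1}x_0-u_1)$, and $\Ad_{g_1}^{-1}x_0$ is determined by the relative position and the constant body velocity of the reference.

\subsection{Examples}\label{ssec:ex}

\emph{Attitude.} On $\mathfrak{so}(3)\cong\mathbb R^3$, every nonzero $U_i$ is of steering type, and \eqref{eq:feas} reads $|a_i|\le|x_0|$. Take rigid bodies with one or two rate inputs each, and with $0<|a_i|<|x_0|$. On any connected graph and from almost every initial condition, they converge exponentially to a rigid formation with the reference. If some $|a_i|>|x_0|$, then no controller achieves this.

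\emph{Steering on a symmetric space.} A vehicle on a compact symmetric space $G/K$ that controls its rotation, but has a fixed translation velocity in body frame, has $U=\operatorname{Lie}K$. This is of steering type. For the sphere $S^d=SO(d+1)/SO(d)$, $d\ge2$, every nonzero translation velocity is generic. Condition \eqref{eq:feas} says that the speed lies between the extreme singular values of $x_0$. The case $d=2$ is the curved version of the vehicle of \cite{ZLS}, and any misalignment angle is allowed.

\emph{Unitary group.} Let $N$ be the diagonal part of $\mathfrak u(d)$. By the Schur--Horn theorem, \eqref{eq:feas} says that the diagonal of $-\ii b_i$ is majorized by the spectrum of $-\ii x_0$.

\emph{Other actuation.} Without Definition 1, spurious attractors occur. Take one vehicle on $SO(3)^2$, with $w_{01}=1$ and
$$\xi=(\mathbf e_1+s\,\mathbf e_3,\ \mathbf e_1+(s+0.1)\,\mathbf e_3),$$
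where $s\in\mathbb R$ is the input. Let $x_0$ be the value of $\xi$ at $s=1$. Comparing norms in each factor shows that $V$ can vanish only for $s=1$. It also gives $V>0.08$ for $s=0$, while $\min_gV\le0.02$ for $s=-1$. Hence $\{s<0,\ V<0.08\}$ is a nonempty open forward invariant set on which $V$ stays away from zero, although tracking is possible.

\section{Convergence analysis, 1: reaching the critical set}\label{sec:crit}

From now on the assumptions of Theorem 1 are in force. We work in a fixed sublevel set of $V$, on which the positive constants $c,C$ may depend. For $v=(X_i,y_i)_i\in\prod_i\g\times U_i$, write $p\oplus v=(g_i\exp X_i,\ \xi_i+y_i)_i$. In these coordinates
$$\nabla V=([\xi_i,\epsilon_i],\ \Pi_i\epsilon_i)_i .$$
The controller descends along the second component only. We first show that the motion of the vehicles also exposes the first one.

\head{Lemma 1} \emph{Let $U$ be of steering type, with orthogonal projection $\Pi$, and let $a\in N$ be generic. For $\xi$ in a bounded subset of $a+U$ and all $z\in\g$,}
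$$\dist(z,\mathfrak a)+|[\xi,z]|\le C\big(|\Pi z|+|\Pi\ad_\xi z|+|\Pi\ad_\xi^2z|\big).$$
\emph{In particular $N\cap\ker\ad_\xi\subset\mathfrak a$.}

\pf\ For $z\in N$, the $\mathfrak k$-component of $[\xi,z]$ is $[a,z]$. As $\mathfrak k\subset U$, it follows for all $z\in\g$ that $\dist(z,\mathfrak a)\le C(|\Pi z|+|\Pi\ad_\xi z|)$. Apply this to $z$ and to $[\xi,z]$. Both lie within $C\delta$ of $\mathfrak a$, where $\delta$ is the sum in the statement. Since $\mathfrak a$ is abelian, $[\xi,\mathfrak a]\perp\mathfrak a$. So $[\xi,z]$ also lies within $C\delta$ of $\mathfrak a^\perp$.\done

\head{Proposition 1} \emph{Let $\Phi$ be the time-one map of the closed loop. For a solution with $p(0)=p$ and for $0\le t\le1$,}
\begin{align}
V(\Phi p)&\le V(p)-c\,|\nabla V(p)|^2,\label{eq:dec}\\
|\nabla V(p(t))|+|\dot\xi_i(t)|+|\dot x_i(t)|+|\dot\epsilon_i(t)|&\le C\,|\nabla V(p)|.\label{eq:speed}
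\end{align}
\emph{Parts (a) and (e) of Theorem 1 hold, and the $\epsilon_i$ converge as well.}

\pf\ We have $|\dot\xi_i|=|\dot x_i|=k_i|\Pi_i\epsilon_i|$ and
\begin{equation}\label{eq:eps}
\dot\epsilon_i=-[\xi_i,\epsilon_i]+\Ad_{g_i}^{-1}\textstyle\sum_jw_{ij}(\dot x_i-\dot x_j).
\end{equation}
So the derivatives of $\xi_i,x_i,\epsilon_i$, and hence of $\nabla V$, are bounded by $C|\nabla V|$. Gronwall's lemma gives \eqref{eq:speed}.

Put $\Delta=(V(p)-V(\Phi p))^{1/2}$. By \eqref{eq:V}, the functions $\Pi_i\epsilon_i$, $\dot\xi_i$ and $\dot x_i$ have $L^2[0,1]$ norm at most $C\Delta$. By \eqref{eq:eps}, $\epsilon_i(t)=\exp(-t\ad_{\xi_i(0)})\epsilon_i(0)+O(\Delta)$ on $[0,1]$. Hence
$$f(t)=\Pi_i\exp(-t\ad_{\xi_i(0)})\,\epsilon_i(0)$$
has $L^2$ norm at most $C\Delta$. By the Cayley--Hamilton theorem, $f$ solves a monic linear differential equation of order $\dim\g$, with constant coefficients in a fixed compact set. By compactness, the $L^2$ norm of a solution of such an equation bounds its initial data uniformly. Thus $|f(0)|+|f'(0)|+|f''(0)|\le C\Delta$, and Lemma 1 gives \eqref{eq:dec}.

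It follows that $\nabla V\to0$, so $V$ decreases to a critical value $V_*$. Since $V$ is real analytic, it has finitely many critical values on a compact set. Near each of them it satisfies the \L ojasiewicz inequality \cite{Loj}
\begin{equation}\label{eq:loj}
|V-V_*|^\vartheta\le C|\nabla V|\qquad\text{for }|V-V_*|\text{ small, with some }\vartheta\in(0,1).
\end{equation}
Let $f_l=V(p(l))-V_*$. For large $l$, concavity of $s^{1-\vartheta}$ together with \eqref{eq:dec} and \eqref{eq:loj} gives $f_l^{1-\vartheta}-f_{l+1}^{1-\vartheta}\ge c|\nabla V(p(l))|$. So $\sum_l|\nabla V(p(l))|<\infty$, and $\xi_i,x_i,\epsilon_i$ converge by \eqref{eq:speed}.

For (e), almost every value is regular by Sard's theorem. The assumption means that $U_i+[\g,\xi_i]=\g$ wherever $V=0$. Equivalently, $z\mapsto([\xi_i,z],\Pi_iz)$ is injective there. Near the compact set $\{V=0\}$ we get $|\nabla V|^2\ge c\sum_i|\epsilon_i|^2\ge c'V$, because the graph Laplacian with row and column $0$ removed is positive definite. By \eqref{eq:dec}, $V$ decays exponentially. The relative velocities are then integrable.\done

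\section{Convergence analysis, 2: absence of spurious minima}\label{sec:land}

Fix a closed Weyl chamber $\mathcal C$ containing $x_0$. Each $z\in\g$ is conjugate to a unique $\lambda(z)\in\mathcal C$, its ordered spectrum, and it is classical that $|y-z|\ge|\lambda(y)-\lambda(z)|$. Put
$$\Lambda_i=\lambda(a_i+U_i),\qquad F(\lambda_1,\dots,\lambda_n)=\tfrac12\sum_{0\le i<j\le n}w_{ij}|\lambda_i-\lambda_j|^2,\qquad\lambda_0=x_0 .$$
Then $V\ge F(\lambda(x_1),\dots,\lambda(x_n))$ at every state.

\head{Proposition 2} \emph{Every critical point of $V$ with positive semidefinite Hessian belongs to $\mathcal M$. The sets $\Lambda_i$ are convex, and $\min V$ is the minimum of $F$ on $\prod_i\Lambda_i$.}\medskip

\subsection{A global inequality for one vehicle}

Extend the inner product to a Hermitian one on $\g_\CC$. For $z\in\g$, the operator $\hat z=-\ii\ad_z$ is Hermitian. Let $\mathfrak n(z)$ and $\mathfrak p(z)$ be the sums of its eigenspaces with positive and with nonnegative eigenvalues, respectively.

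We use the following standard facts \cite{Knapp}. The elements of $\mathfrak n(z)$ are $\ad$-nilpotent. The algebra $\mathfrak p(z)$ is that of a connected parabolic subgroup $P(z)$ of the complex adjoint group $G_\CC$. One has $G_\CC=\Ad_G P(z)$, and $\Ad_G\cap P(z)$ is the stabilizer of $z$. So the orbit of $z$ is the projective variety $G_\CC/P(z)$. We write $\gamma\star z=\Ad_gz$ when $\gamma\in\Ad_gP(z)$.

\head{Lemma 2} \emph{If $y,z\in\g$ commute and $\gamma\in G_\CC$, then $\langle\gamma\star y,\gamma\star z\rangle\ge\langle y,z\rangle$.}

\pf\ We recall the proof of this classical inequality. The action $\star$ is trivial on the center and acts separately on each simple ideal. So we may assume $\langle y,z\rangle=\tr\hat y\hat z$. Let $W_z^s$ be the sum of the eigenspaces of $\hat z$ with eigenvalue at least $s$, and let $\pi_z^s$ be the orthogonal projection on it. As $P(z)$ preserves $W^s_z$, we have $W^s_{\gamma\star z}=\gamma W^s_z$. For large $R$,
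$$\tr\hat y\hat z+R^2\dim\g=\int_{-R}^R\!\int_{-R}^R\tr(\pi_y^s\pi_z^t)\,ds\,dt .$$
For any pair $y,z$ the integrand is at least $\dim(W^s_y\cap W_z^t)$, with equality if they commute. This dimension is unchanged by $\gamma$.\done

The next lemma turns a second order condition into a global one. Its second step follows the method of real Ressayre pairs \cite{Paradan}.

\head{Lemma 3} \emph{Let $U$ be of steering type, $a\in N$ generic and $x\in a+U$. Let $\epsilon\in N$ belong to the center of $\ker\ad_x$, and suppose that}
\begin{equation}\label{eq:second}
\langle[\epsilon,X],[x,X]\rangle\ge0\qquad\text{\emph{for all $X\in\g$ with }}[x,X]\in U .
\end{equation}
\emph{If $\ell$ lies in a closed Weyl chamber containing $x$ and is conjugate to some $x'\in a+U$, then $\langle\epsilon,\ell\rangle\ge\langle\epsilon,x\rangle$.}

\pf\ The element $\epsilon$ commutes with $x$ and $\ell$, and also with $a$ by Lemma 1. Let $\h_0=\mathfrak k\oplus\ii N$. This is a real form of $\h_\CC$, whose conjugation $\sigma$ restricts to $\theta$ on $\h$. The Hermitian product is real on $\h_0$. The operators $\hat a$ and $\hat\epsilon$ preserve $\h_0$, and so do their spectral projections. Put $\mathfrak r_0=\mathfrak n(a)\cap\h_0$ and $\mathfrak r=\mathfrak r_0\oplus\ii\mathfrak r_0$.

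\emph{Step 1.} We claim that
\begin{equation}\label{eq:onto}
\g_\CC=\mathfrak r_0+\mathfrak p(\epsilon)+\mathfrak p(-\ell).
\end{equation}
Let $E$ be an eigenspace of $\hat\epsilon$ with eigenvalue $-\mu<0$, and let $E_0=E\cap\h_0$. On $E$, viewed as a real space, consider the symmetric form $\beta(\zeta,\zeta')=\operatorname{Re}\langle\hat x\zeta,\zeta'\rangle$. It is nondegenerate because $\ker\hat x\subset\ker\hat\epsilon$. Split $E=E^+\oplus E^-$ according to the sign of $\hat x$.

For $u\in U$, the operator $\hat u$ maps $\h_0$ into $\ii\h_0+(\h^\perp)_\CC$. Hence $\beta(\zeta,\zeta')=\operatorname{Re}\langle\hat a\zeta,\zeta'\rangle$ on $E_0$. Moreover $\hat a$ is invertible on $E_0$. Indeed, let $\zeta=z_1+\ii z_2\in E_0$, with $z_1\in\mathfrak k$ and $z_2\in N$, commute with $a$. Then $z_2\in\mathfrak a$, so $[\epsilon,z_2]=0$, and $\hat\epsilon\zeta=-\mu\zeta$ forces first $z_1=0$ and then $z_2=0$. So $E_0=E_0^+\oplus E_0^-$ according to the sign of $\hat a$. This splitting is $\beta$-orthogonal, $\beta$ is negative definite on $E_0^-$, and $E_0^+\subset\mathfrak r_0$.

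Let $\zeta\in E$ be $\beta$-orthogonal to $E_0$, and put $X=\zeta+\bar\zeta\in\g$, where the bar is conjugation with respect to $\g$. For $z\in N$,
$$\langle[x,X],z\rangle=-2\operatorname{Re}\langle\hat x\zeta,\ii z\rangle=0,$$
because the projection of $\ii z$ on $E$ lies in $E_0$. Thus $[x,X]\in U$. Since $E\perp\bar E$, condition \eqref{eq:second} reads $-2\mu\beta(\zeta,\zeta)\ge0$. So $\beta\le0$ on the $\beta$-orthogonal complement of $E_0$.

Now let $\zeta\in E$ be $\beta$-orthogonal to $E_0^++E^-$. Then $\zeta\in E^+$. Let $\zeta'$ maximize $\beta(\zeta',\zeta')$ on $\zeta+E_0^-$. It is $\beta$-orthogonal to both $E_0^-$ and $E_0^+$, so $\beta(\zeta,\zeta)\le\beta(\zeta',\zeta')\le0$. Hence $\zeta=0$, which shows $E=E_0^++E^-$. Finally $E^-\subset\mathfrak n(-x)\subset\mathfrak p(-\ell)$, because $x$ and $\ell$ share a chamber. This proves \eqref{eq:onto}.

\emph{Step 2.} Let $Z$ be the orbit of $-\ell$, and write $e^\rho$ for $\exp\ad_\rho$. Consider
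$$\Psi:\mathfrak r\times P(\epsilon)\times P(\epsilon)\to Z\times Z,\qquad(\rho,q,q')\mapsto\big((e^\rho q)\star(-\ell),\ (e^{\sigma\rho}q')\star(-\ell)\big).$$
Give the last factor on each side the conjugate complex structure. Since $\ad_\rho$ is nilpotent and $\sigma$ is antilinear, $\Psi$ is then a morphism of smooth irreducible complex varieties.

Let $\pi$ be the quotient map of $\g_\CC$ by $\mathfrak p(\epsilon)+\mathfrak p(-\ell)$. Modulo the directions of $q$ and $q'$, the differential of $\Psi$ at $(0,I,I)$ is
$$\rho_1+\ii\rho_2\mapsto(\pi\rho_1+\ii\pi\rho_2,\ \pi\rho_1-\ii\pi\rho_2),\qquad\rho_1,\rho_2\in\mathfrak r_0 .$$
It is onto by \eqref{eq:onto}. So $\Psi$ is dominant, and by Chevalley's theorem its image contains a nonempty Zariski open set. The image is therefore dense in the ordinary topology.

For $\rho\in\mathfrak r$ put $f=e^\rho\star\epsilon$. Then
$$f\in\h\qquad\text{and}\qquad e^{\sigma\rho}\star\epsilon=-\theta f .$$
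To see this, work in the simply connected group with Lie algebra $[\h,\h]_\CC\supset\mathfrak r$, to which $\sigma$ lifts. Write $\exp\rho=hq_0$, with $h$ in the compact form and $q_0$ in the parabolic subgroup defined by $\hat\epsilon\ge0$. Both subgroups are $\sigma$-stable, the second because $\sigma$ commutes with $\hat\epsilon$. So $f=\Ad_h\epsilon$, and $e^{\sigma\rho}\star\epsilon=\Ad_{\sigma h}\epsilon=\theta\Ad_h\theta\epsilon=-\theta f$.

Let $(z,z')=\Psi(\rho,q,q')$. Since $q,q'\in P(\epsilon)$ and $e^\rho\in P(a)$, Lemma 2 gives
$$\langle f,z\rangle\ge-\langle\epsilon,\ell\rangle,\qquad\langle-\theta f,z'\rangle\ge-\langle\epsilon,\ell\rangle,\qquad\langle f,a\rangle\ge\langle\epsilon,a\rangle .$$
Let $(z,z')$ tend to $(-x',-x')$, and pass to a subsequence along which $f$ converges. As $f-\theta f$ is twice the $N$-component of $f$, the limit satisfies
$$2\langle\epsilon,\ell\rangle\ge\langle f-\theta f,x'\rangle=2\langle f,a\rangle\ge2\langle\epsilon,a\rangle=2\langle\epsilon,x\rangle .$$
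This is the stated inequality.\done

\subsection{The network}

Fix a critical point of $V$. Our assumptions are invariant under conjugation, so we may replace $(U_i,a_i)$ by its image under $\Ad_{g_i}$ and assume $g_i=I$. Then $x_i=\xi_i$, and $\epsilon_i=\sum_jw_{ij}(x_i-x_j)$ lies in $N_i\cap\ker\ad_{x_i}$. Differentiating $V$ twice along $x_i(s)=\Ad_{\exp sX_i}(x_i+sy_i)$ gives the Hessian
\begin{equation}\label{eq:Q}
Q(v)=\sum_{i<j}w_{ij}|\delta_i-\delta_j|^2+\sum_i\big\langle[\epsilon_i,X_i],\,[X_i,x_i]+2y_i\big\rangle,\qquad\delta_i=[X_i,x_i]+y_i .
\end{equation}

\pf[Proof of Proposition 2]\ Suppose $Q\ge0$. We may also allow any $X_0$ in \eqref{eq:Q}, with $y_0=0$ and $\epsilon_0=\sum_jw_{0j}(x_0-x_j)$. The extended form is still nonnegative, because applying $\Ad_{\exp(-sX_0)}$ to all $x_i(s)$ restores $x_0$ and leaves $V$ unchanged.

\emph{Step 1: neighbors commute.} Let $\hat x_i^\pm\ge0$ be the positive and negative parts of $\hat x_i$. The operator $|\hat x_i|=\hat x_i^++\hat x_i^-=(-\ad_{x_i}^2)^{1/2}$ preserves $\g$. Write the polar decomposition $\ad_{x_i}=J_i|\hat x_i|$, with $J_i=0$ on $\ker\ad_{x_i}$. For $A\in\g$, let $v_A$ be the variation with $X_i=J_iA$ and $y_i=0$ for $0\le i\le n$. It has $\delta_i=|\hat x_i|A$.

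Let $A$ run through an orthonormal basis of $\g$. The second sum in \eqref{eq:Q} then adds up to
$$\sum_i\tr(\ad_{\epsilon_i}\ad_{x_i})=-\sum_{i<j}w_{ij}\tr(\hat x_i-\hat x_j)^2 .$$
Therefore
$$\sum_AQ(v_A)=\sum_{i<j}w_{ij}\Big(\tr(|\hat x_i|-|\hat x_j|)^2-\tr(\hat x_i-\hat x_j)^2\Big)=-4\sum_{i<j}w_{ij}\tr\big(\hat x_i^+\hat x_j^-+\hat x_i^-\hat x_j^+\big).$$
The left side is nonnegative, and each trace on the right is nonnegative. So all terms vanish. It follows that every $v_A$ lies in the kernel of $Q$, and that
\begin{equation}\label{eq:np}
\mathfrak n(x_i)\subset\mathfrak p(x_j)\qquad\text{whenever }w_{ij}>0 .
\end{equation}
For such $i,j$ and $\nu\in\mathfrak n(x_i)$, the operator $\ad_\nu$ is nilpotent and block triangular for the eigenspaces of $\hat x_j$. Hence $\tr(\ad_\nu\ad_{x_j})=0$, and the same holds for $\bar\nu$. These vectors span $[x_i,\g_\CC]$. By invariance, $[x_i,x_j]$ lies in the kernel of the Killing form, which is the center of $\g$. It also lies in $[\g,\g]$, so it is zero.

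\emph{Step 2: for $i\ge1$, every closed chamber containing $x_i$ contains the velocities of all neighbors of $i$.} Let $\mathfrak l=\ker\ad_{x_i}$ and $\mathfrak b=N_i\cap\mathfrak l$. By Lemma 1, $\mathfrak b$ is abelian. Take $A\in\mathfrak l\cap\mathfrak b^\perp$. Since $\mathfrak b^\perp=U_i+[\g,x_i]$, there is a variation $v'$ of vehicle $i$ alone with $\delta_i=A$. The variation $v_A$ does not move vehicle $i$. So only the first sum in \eqref{eq:Q} contributes to their product:
$$0=Q(v_A,v')=-\sum_jw_{ij}\langle|\hat x_j|A,A\rangle .$$
Hence $[x_j,A]=0$ for every neighbor $j$.

By Step 1, $x_j\in\mathfrak l$. The skew operator $\ad_{x_j}$ on $\mathfrak l$ vanishes on $\mathfrak l\cap\mathfrak b^\perp$, and for $z,z'\in\mathfrak b$ we have $\langle[x_j,z],z'\rangle=\langle x_j,[z,z']\rangle=0$. So $x_j$ is central in $\mathfrak l$, and so is $\epsilon_i$.

Now take a closed chamber containing $x_i$. Its Cartan subalgebra lies in $\mathfrak l$, hence contains $x_j$. Let $\alpha$ be a positive root, viewed as a real linear form. If $\alpha(x_i)>0$, then $\alpha(x_j)\ge0$ by \eqref{eq:np}. If $\alpha(x_i)=0$, then $\alpha(x_j)=0$ by centrality. So $x_j$ is in the chamber.

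\emph{Step 3: comparison with the convex function $F$.} Put $\lambda_i=\lambda(x_i)$ and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$. By Step 2, for each $i\ge1$ there is $h_i\in G$ with $x_j=\Ad_{h_i}\lambda_j$ for $j=i$ and for all neighbors $j$ of $i$. Thus
$$V=F(\boldsymbol\lambda)\qquad\text{and}\qquad\epsilon_i=\Ad_{h_i}\partial_iF(\boldsymbol\lambda).$$
Varying vehicle $i$ alone in \eqref{eq:Q}, with $\delta_i=0$, gives \eqref{eq:second} for $(x_i,\epsilon_i)$. Apply Lemma 3 with $\ell=\Ad_{h_i}\lambda_i'$ to obtain
\begin{equation}\label{eq:VI}
\langle\partial_iF(\boldsymbol\lambda),\ \lambda_i'-\lambda_i\rangle\ge0\qquad\text{for all }\lambda_i'\in\Lambda_i .
\end{equation}
Since $F$ is convex, $\boldsymbol\lambda$ minimizes $F$ on $\prod_i\Lambda_i$. That minimum is a lower bound for $V$ on the whole state space. So our critical point is a global minimizer, and the two minima agree.

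Finally, apply \eqref{eq:VI} to vehicle $i$ alone, with a reference velocity $x_0\in\mathcal C\setminus\Lambda_i$, at a minimizer of $V$. It gives a half-space that contains $\Lambda_i$ but not $x_0$. So $\Lambda_i$ is an intersection of $\mathcal C$ with half-spaces.\done

\pf[Proof of Theorem 1(b)]\ The function $V$ is proper and $\min V$ is an isolated critical value. With part (a), this makes $\mathcal M$ asymptotically stable. Consider a limit set at a level $V_*>\min V$. By Proposition 2, there are states with $V<V_*$ arbitrarily close to each of its points. Along their solutions, $V$ tends to one of the finitely many critical values below $V_*$. These solutions therefore leave a fixed neighborhood of the limit set.\done

\section{Convergence analysis, 3: avoiding the saddles}\label{sec:saddle}

\subsection{Almost every initial condition}

The vehicles keep moving on the critical set, in general quasi-periodically. So the usual results on saddle equilibria do not apply. We use instead an invariant quadratic cone, in the spirit of \cite{FS}. Let $H_p$ be the Hessian matrix of $v\mapsto V(p\oplus v)$ at $v=0$, and let $Q_p(v)=\langle H_pv,v\rangle$.

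\head{Proposition 3} \emph{Let $\Omega$ be a compact invariant set of critical points, disjoint from $\mathcal M$, on which $H_p$ has constant rank. Then $\Omega$ has a neighborhood such that the points whose forward $\Phi$-orbit stays in it form a null set.}

\pf\ Let $p\in\Omega$, and let $A_p$ be the differential of $\Phi$ at $p$. Expanding \eqref{eq:dec} to second order, and using the constant rank, gives
$$Q_{\Phi p}(A_pv)\le Q_p(v)-2c|H_pv|^2,\qquad|Q_p(v)|\le C_0|H_pv|^2 .$$
The linearized flow obeys $\dot X_i=y_i-[\xi_i,X_i]$. Linearizing \eqref{eq:speed} gives $|y(t)-y(0)|\le C|H_pv|$ on $[0,1]$. For $0<\tau\le1/4$, put $\|v\|^2=\tau^2|X|^2+|y|^2$. As $\ad_{\xi_i}$ is skew, $\|A_pv\|\le(1+\tau)\|v\|+C|H_pv|$. Hence
$$\|A_pv\|^2\le(1+4\tau)\|v\|^2+C_\tau|H_pv|^2 .$$
Choose $\tau$ with $5\tau C_0\le c$, then $\kappa>0$ with $\kappa C_\tau\le c$. The form $R_p(v)=Q_p(v)+\kappa\|v\|^2$ satisfies
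\begin{equation}\label{eq:cone}
R_{\Phi p}(A_pv)\le(1+5\tau)R_p(v)-\kappa\tau\|v\|^2\qquad\text{for }p\in\Omega .
\end{equation}
By Proposition 2 and compactness, we can take $\kappa$ so small that every $R_p$, $p\in\Omega$, has a negative direction.

Define $v'$ by $\Phi(p\oplus v)=\Phi p\oplus v'$. There are $r>0$ and $C_1\ge1$ such that, for $\dist(p,\Omega)<r$ and $|v|\le r$,
$$R_{\Phi p}(v')\le(1+5\tau)R_p(v),\qquad|v'|\le C_1|v|,$$
$$R_p(v)\le0\quad\Longrightarrow\quad|v|\le C_1\big(|\nabla V(p)|+|\nabla V(p\oplus v)|\big).$$
The first line follows from the margin in \eqref{eq:cone}. The second follows from Taylor's formula, since $R_p(v)\le0$ implies $|H_pv|\ge\kappa\tau^2|v|$.

Let $\mathcal O$ be the neighborhood of $\Omega$ where $\dist(p,\Omega)<r$ and $|\nabla V|<r/(2C_1^2)$. Let $S$ be the Borel set of points whose forward orbit stays in $\mathcal O$. Suppose that $p$ and $p\oplus v$ both lie in $S$, with $|v|\le r$ and $R_p(v)<0$. Then $|v|\le r/C_1$, so $|v'|\le r$ and $R_{\Phi p}(v')<0$. By induction the two orbits stay within $r$ of each other while $R$ tends to $-\infty$. This is impossible.

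Given $p_*\in\Omega$, choose $v_*$ such that $R_p(v_*)<0$ for all $p$ near $p_*$. The curves $s\mapsto p\oplus sv_*$ are the orbits of a smooth flow without fixed points. In a small flow box around $p_*$, each of them meets $S$ at most once. By Fubini's theorem, $S$ is null in that box. Shrink $\mathcal O$ so that finitely many such boxes cover it.\done

\pf[Proof of Theorem 1(c)]\ The neighborhood in Proposition 3 can be taken to be a finite union of sets from a countable base. So only countably many null sets $S$ occur. Their preimages under the iterates of $\Phi$ are null, because $\Phi$ is a local diffeomorphism. Thus, for almost every solution, the limit set $\Omega$ lies in $\mathcal M$ or the rank of $H_p$ is not constant on it.

We now check that the rank is constant in three cases. By Proposition 1, two points $p,p'\in\Omega$ have the same $\xi_i$, $x_i$ and $\epsilon_i$. So $g_i'=g_iz_i$ with $\Ad_{z_i}\xi_i=\xi_i$. The two ranks agree if some local diffeomorphism preserves $V$ and maps $p$ to $p'$.

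If $n=1$, equality of the $\epsilon_1$ shows that $g_1'g_1^{-1}$ fixes $x_0$. Left translation by this element is such a map.

Suppose next that $\xi_i$ is regular whenever $N_i\ne0$. For such $i$, the stabilizer of $\xi_i$ is a maximal torus, so $z_i=\exp Y$ with $[Y,\xi_i]=0$. Let $Y(\xi)$ be the orthogonal projection of $Y$ on $\ker\ad_\xi$, which is smooth near $\xi_i$. On the $i$th factor use $(g,\xi)\mapsto(g\exp Y(\xi),\xi)$. If $N_i=0$, use $(g,\xi)\mapsto(gz_i,\Ad_{z_i}^{-1}\xi)$. These maps preserve each $x_i$, hence $V$. This case covers $SO(3)$ with $a_i\ne0$, where only $\xi=0$ is singular.

Suppose finally that all $\xi_j(t)-\xi_j(\infty)$ are integrable. Then $g_j(t)\exp(-t\xi_j(\infty))$ converges for each $j$, so $\Omega$ is a torus on which every orbit is dense. The flow on $\Omega$ is the restriction of $(g_j,\xi_j)_j\mapsto(g_j\exp t\xi_j,\xi_j)_j$, which preserves $V$. The subset of $\Omega$ where the rank is smallest is thus nonempty, closed and invariant, so it equals $\Omega$.\done

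\subsection{Every initial condition, with vanishing dither}

\pf[Proof of Theorem 1(d)]\ Now $\dot V\le C\sqrt V\,|d|$, and $\int|d|\le2\eta$. So the solution stays in a deterministic sublevel set, and $V$ converges. Applying \eqref{eq:dec} and \eqref{eq:speed} on $[t_m-1,t_m]$ gives $\nabla V(p(t_m))\to0$. Hence the limit of $V$ is one of finitely many critical values. Fix such a value $V_*>\min V$. We show that the event $\{V\to V_*\}$ has probability zero.

\emph{On this event, a burst of dither lowers $V$ by at most $O(m^{-5})$.} Consider $L$ consecutive unit intervals without dither, at large times. Let $f_0,\dots,f_L$ be the values of $V-V_*$ at their endpoints. By \eqref{eq:dec} and \eqref{eq:loj}, $f_{l+1}\le f_l-cf_l^2$. Taking reciprocals gives $f_L\le1/(cL)$ and $f_0\ge-2/(cL)$. Use the first bound before $t_m$ and the second after $t_m+1$, with $L$ of order $m^5$. For large $m$ this yields
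\begin{equation}\label{eq:small}
V(p(t_m))-V(p(t_m+1))\le Cm^{-5}.
\end{equation}

\emph{A burst lowers $V$ by order $m^{-4}$ with probability bounded below.} Let $\psi_p(D)$ be the value of $V$ after the dither $D$ has been applied for one time unit, starting from $p$. Let $p$ be a critical point at level $V_*$. Then
$$\tfrac{d^2}{ds^2}\psi_p(sD)\big|_{s=0}=Q_{\Phi p}(v(1)),$$
where $v=(X,y)$ solves the linearized system with input $D$ and $v(0)=0$.

By the choice of $D$, we can make $y$ any $C^1$ curve in $\prod_iU_i$ starting at $0$. Since $\dot X_i=y_i-[\xi_i,X_i]$, the endpoint $v(1)$ can be any vector with $X_i\in\sum_{l\ge0}\ad_{\xi_i}^lU_i$. By Lemma 1, the orthogonal complement of this space lies in $\mathfrak a_i\cap\ker\ad_{\xi_i}$. Its elements commute with $\xi_i$ and with $\epsilon_i\in\mathfrak a_i$, so adding them to $X_i$ does not change \eqref{eq:Q}. By Proposition 2, some $D$ therefore makes the second derivative negative. After scaling, it lies in the unit ball.

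The second derivative stays negative for nearby $(p,s,D)$, and every neighborhood of $D$ has positive probability. By compactness there is $\gamma>0$ such that, for all small $s$ and all $p$ near the critical set at level $V_*$,
$$\mathbb P\big[\psi_p(sD_m)+\psi_p(-sD_m)\le2\psi_p(0)-2\gamma s^2\big]\ge2\gamma .$$
Since the law of $D_m$ is symmetric and $\psi_p(0)\le V(p)$, we get $\mathbb P[\psi_p(sD_m)\le V(p)-\gamma s^2]\ge\gamma$.

Take $p=p(t_m)$, which depends only on $D_1,\dots,D_{m-1}$, and $s=\eta m^{-2}$. By the conditional Borel--Cantelli lemma, almost surely on $\{V\to V_*\}$, infinitely many bursts lower $V$ by at least $\gamma\eta^2m^{-4}$. This contradicts \eqref{eq:small}. So $V\to\min V$ almost surely, and the solution converges to $\mathcal M$ because $V$ is proper.\done

\section{Concluding remarks}

On compact groups with actuation of steering type, the kinematic condition \eqref{eq:feas} is the only obstruction to rejecting a generic constant bias. One integrator per input, with a vanishing dither in the general network case, reaches the smallest mismatch that full knowledge of the biases would allow. The vehicles need neither estimate the biases nor exchange auxiliary variables, and no gain has to be small or large.

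Two questions remain. We have not proved that the dither can be omitted in all networks on groups of higher rank: Theorem 1(c) leaves aside solutions that approach a singular velocity at a non-integrable rate. Also, the Euclidean groups $SE(2)$ and $SE(3)$ are not covered, since they have no invariant inner product. The planar designs of \cite{ZLS,ZLS2} suggest that a proportional term should accompany the integrator there.

\end{document}
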